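\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,linesnumbered,vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sk}{\mathsf{S}_k}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Convergence Proof for Decentralized Shadow Reward Actor-Critic via the Empirical Gram Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Zhang, Bedi, Wang and Koppel on Decentralized Shadow Reward Actor-Critic (DSAC), a method for multi-agent reinforcement learning with \emph{general utilities}. The theorem says that, with one communication round per iteration, $\tilde{\cO}(\epsilon^{-2.5})$ samples give $\epsilon$-stationarity with high probability, up to the approximation error of the critic. Our starting point is that the critic updates of all agents are affine maps with the same linear part, determined by the empirical Gram matrix of the batch. Contracting with this matrix makes the consensus bound deterministic, separates sampling error from the critic iterates, and removes the need to bound those iterates uniformly. One concentration inequality and one scalar recursion for the average critic then suffice. We recover both parameter schedules with their original step sizes and batch sizes (Theorem~\ref{thm:main}), and the $\tilde{\cO}(\epsilon^{-2})$ bound for multiple communication rounds (Corollary~\ref{cor:rounds}).
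\end{abstract}

\section{Introduction}\label{sec:intro}

The expected return in reinforcement learning is a linear function of the discounted state-action occupancy measure. Exploration, imitation and risk lead to nonlinear functions of that measure, known as \emph{general utilities} \cite{hazan,variational}. Zhang, Bedi, Wang and Koppel \cite{dsac} brought such objectives to cooperative multi-agent reinforcement learning (MARL). In their algorithm, DSAC, each agent treats the gradient of its private utility as a reward, takes one critic step, averages its critic with its neighbors, and takes one actor step. Their main result \cite[Theorem~4.14]{dsac} is a high-probability sample complexity of $\tilde{\cO}(\epsilon^{-2.5})$.

Their proof, the only one we know, writes the critic step as a population gradient step plus noise. This noise grows with the critic iterates. It enters the consensus bound, which enters the actor error, which is substituted back into the critic recursion. A last argument must then bound the iterates uniformly. That argument appeals to the bound on the noise, so a further induction is needed to close it.

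This loop can be avoided. All agents see the same trajectories, and their critics regress on Monte Carlo returns. Each agent therefore multiplies its critic by the same matrix $I-\beta_k\hat A_k$, where $\beta_k$ is the step size and $\hat A_k$ is an empirical Gram matrix. This matrix is nonexpansive for every batch, which gives consensus with no probability at all. For a typical batch it is a contraction, so noise need only be measured at the optimal critic, whose norm is bounded in advance. Finally, we bound the motion of the optimal critic by the length of the step the actor actually takes. The ascent inequality absorbs that length, as in \cite{page,alset}, so the actor error never returns to the critic recursion. Table~\ref{table:intro} compares the two proofs. Appendix~\ref{apx:context} discusses related work and the origin of each tool.

\begin{table}[t]
\centering\small
\begin{tabular}{|p{3.7cm}|p{5.9cm}|p{4.7cm}|}
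\hline
Step & Proof in \cite{dsac} & This proof\\ \hline
Concentration & three bounds, one of which depends on the critic iterates & one bound, free of the critic iterates\\ \hline
Consensus & depends on the running maximum of the critic noise & deterministic\\ \hline
Inputs to the critic recursion & gradient, critic noise, actor noise, truncation, model error, consensus error & actor step length, sampling error\\ \hline
Uniform bound on the critic iterates & separate argument & not needed\\ \hline
\end{tabular}
\caption{The two proofs of the DSAC theorem.}\label{table:intro}
\end{table}

\medskip\noindent\textbf{Contributions.} The algorithm and the theorem are due to \cite{dsac}. In this paper we:
\begin{itemize}
\item reduce the analysis to one sampling estimate (Lemma~\ref{lem:sampling}) followed by a deterministic argument (Lemmas~\ref{lem:consensus} and~\ref{lem:main});
\item deduce the full theorem, without projecting or otherwise changing the algorithm and without using any lemma of \cite{dsac};
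\item derive the Lipschitz continuity of the occupancy measure and the shadow $Q$-function, which \cite{dsac} assumes.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}

A team of $N$ agents controls a finite Markov decision process with transition kernel $\cP$, initial distribution $\xi$ and discount $\gamma\in(0,1)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

\medskip\noindent\textbf{Spaces and Policies.} The state and action spaces are $\cS=\prod_i\cS_i$ and $\cA=\prod_i\cA_i$. We write $z=(s,a)$, and $z_{(i)}=(s_{(i)},a_{(i)})$ for the component of agent $i$. The policy is $\pi_\theta(a|s)=\prod_i\pi^{(i)}_{\theta_i}(a_{(i)}|s)$, where $\theta=(\theta_1,\dots,\theta_N)$ ranges over a Euclidean space. The score of agent $i$ is $\psi_i^\theta(z):=\nabla_{\theta_i}\log\pi^{(i)}_{\theta_i}(a_{(i)}|s)$.

\medskip\noindent\textbf{Occupancy Measures.} Let $\PP_\theta$ and $\EE_\theta$ refer to a trajectory $z^0,z^1,\dots$ of $\pi_\theta$ with $s^0\sim\xi$. The occupancy measure is $\lambda^\theta(z):=\sum_{t\ge0}\gamma^t\PP_\theta(z^t=z)$. Its marginal $\lambda_i^\theta$ on $\cS_i\times\cA_i$ lies in the simplex
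\[
\Lambda_i:=\{\lambda\in\RR^{\cS_i\times\cA_i}:\ \lambda\ge0,\ \|\lambda\|_1\le(1-\gamma)^{-1}\}.
\]

\noindent\textbf{Utilities.} Agent $i$ holds a differentiable utility $F_i$, which need not be concave. The team maximizes
\[
f(\theta)=F(\lambda^\theta):=\frac1N\sum_{i=1}^NF_i(\lambda_i^\theta).
\]

\section{Elements of DSAC}\label{sec:algorithm}

\subsection{Shadow Rewards and the Optimal Critic}

The \emph{shadow reward} of agent $i$ is $r_i^\theta:=\nabla F_i(\lambda_i^\theta)$, regarded as a function of $z$ through $z_{(i)}$. Its \emph{shadow $Q$-function} is $Q_i^\theta(z):=\EE_\theta[\sum_{t\ge0}\gamma^tr_i^\theta(z^t)\mid z^0=z]$. With $Q^\theta:=\frac1N\sum_iQ_i^\theta$, the chain rule and the policy gradient theorem \cite{sutton} give
\begin{equation}\label{eq:pg}
\nabla_{\theta_i}f(\theta)=\sum_z\lambda^\theta(z)\,Q^\theta(z)\,\psi_i^\theta(z).
\end{equation}
The critic approximates $Q^\theta(z)$ by $\phi(z)^\top w$, for fixed feature vectors $\phi(z)$. Define
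\[
A^\theta:=\sum_z\lambda^\theta(z)\phi(z)\phi(z)^\top,\quad
b_i^\theta:=\sum_z\lambda^\theta(z)Q_i^\theta(z)\phi(z),\quad
G_i^\theta:=\sum_z\lambda^\theta(z)\psi_i^\theta(z)\phi(z)^\top.
\]
The critic loss $\frac1{2N}\sum_{i,z}\lambda^\theta(z)(\phi(z)^\top w-Q_i^\theta(z))^2$ has Hessian $A^\theta$, and its minimizer $w^*(\theta)$ solves
\begin{equation}\label{eq:normal}
A^\theta w^*(\theta)=\frac1N\sum_ib_i^\theta.
\end{equation}
Replacing $Q^\theta$ in \eqref{eq:pg} by this best approximation gives the direction $G_i^\theta w^*(\theta)$.

\subsection{The Algorithm in Affine Form}

Iteration $k$ draws a batch $\cB_k$ of $B_k$ independent trajectories $(z^0,\dots,z^{H_k})$ under $\pi_{\theta^k}$. For quantities $x_t$ computed along a trajectory, put
\[
\Sk[x_t]:=\frac1{B_k}\sum_{\tau\in\cB_k}\sum_{t=0}^{H_k}\gamma^tx_t(\tau).
\]
Write $\phi_t:=\phi(z^t)$ and $\Phi_t:=\phi_0+\dots+\phi_t$, and let $\be(\cdot)$ denote a standard basis vector. Algorithm~\ref{alg:dsac} is DSAC in this notation. Our step sizes $\alpha_k,\beta_k$ are the $\eta_\theta^k,\eta_w^k$ of \cite{dsac}.

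\begin{algorithm2e}[ht]
\caption{DSAC \cite{dsac}}\label{alg:dsac}
\textbf{Input:} $\theta^0$; critics $w_1^0=\dots=w_N^0$; mixing matrix $M$; number of rounds $m\ge1$.\\
\For{$k=0,1,2,\dots$, after drawing $\cB_k$, and for every agent $i$}{
\emph{Shadow reward:} $\hat\lambda_i^k=\Sk[\be(z^t_{(i)})]$ and $\hat r_i^k=\nabla F_i(\hat\lambda_i^k)$.\\
\emph{Critic:} $\tilde w_i=w_i^k-\beta_k\Sk[(\phi_t^\top w_i^k-\hat Q_i^t)\phi_t]$, where $\hat Q_i^t=\sum_{u=t}^{H_k}\gamma^{u-t}\hat r_i^k(z^u)$.\\
\emph{Mixing, $m$ rounds:} $w_i^{k+1}=\sum_j(M^m)_{ji}\tilde w_j$.\\
\emph{Actor:} $\theta_i^{k+1}=\theta_i^k+\alpha_kd_i^k$, where $d_i^k=\Sk[(\phi_t^\top w_i^{k+1})\psi_i^{\theta^k}(z^t)]$.
}
\end{algorithm2e}

Let $A_k,b_i^k,G_i^k$ be the values of $A^\theta,b_i^\theta,G_i^\theta$ at $\theta^k$. Their empirical counterparts are
\begin{equation}\label{eq:hats}
\hat A_k:=\Sk[\phi_t\phi_t^\top],\qquad
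\hat b_i^k:=\Sk[\hat Q_i^t\phi_t]=\Sk[\hat r_i^k(z^t)\Phi_t],\qquad
\hat G_i^k:=\Sk[\psi_i^{\theta^k}(z^t)\phi_t^\top].
\end{equation}
The second formula for $\hat b_i^k$ follows by exchanging the sums over $t$ and $u$. With $X^k:=[w_1^k,\dots,w_N^k]$, the algorithm is exactly
\begin{equation}\label{eq:affine}
X^{k+1}=\Big((I-\beta_k\hat A_k)X^k+\beta_k[\hat b_1^k,\dots,\hat b_N^k]\Big)M^m,
\qquad d_i^k=\hat G_i^kw_i^{k+1}.
\end{equation}
We abbreviate
\[
\bar w^k:=\frac1N\sum_iw_i^k,\qquad v^k:=w^*(\theta^k),\qquad g_i^k:=\nabla_{\theta_i}f(\theta^k),
\]
and write $g^k,d^k$ for the vectors with blocks $g_i^k,d_i^k$.

\section{Consistency and Sample Complexity}\label{sec:convergence}

We state the hypotheses, four lemmas, and then the theorem. Every hypothesis below is among those of \cite[Section~4]{dsac}.

\begin{assumption}\label{as:utility}
The function $f$ is $L_\theta$-smooth. For all $i$, $\theta$ and $\lambda,\lambda'\in\Lambda_i$, we have $\|\nabla F_i(\lambda_i^\theta)\|_\infty\le C_F$ and $\|\nabla F_i(\lambda)-\nabla F_i(\lambda')\|_\infty\le L_\lambda\|\lambda-\lambda'\|$.
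\end{assumption}

\begin{assumption}\label{as:bounded}
For all $i$, $\theta$ and $z$, we have $\|\psi_i^\theta(z)\|\le C_\pi$ and $\|\phi(z)\|\le C_\phi$.
\end{assumption}

\begin{assumption}\label{as:mixing}
The matrix $M$ is doubly stochastic, and $\rho:=\|M-\frac1N\one\one^\top\|<1$.
\end{assumption}

\begin{assumption}\label{as:critic}
There are constants $\mu_w>0$ and $W\ge0$ such that, for all $k$, $A_k\succeq\mu_wI$ and $\sum_i\|G_i^kv^k-g_i^k\|^2\le W$.
\end{assumption}

The actor step size of \cite{dsac} involves a Lipschitz constant of the optimal critic. The first lemma, proved in Appendix~\ref{apx:lipschitz}, shows that one exists.

\begin{lemma}\label{lem:lipschitz}
There is a constant $C_w>0$ such that $\|v^{k+1}-v^k\|\le C_w\|\theta^{k+1}-\theta^k\|$ for all $k$.
\end{lemma}

Fix any such $C_w$. Constants in $\cO(\cdot)$ are deterministic. They depend only on $N$, $\gamma$, $\rho$, $C_F$, $L_\lambda$, $L_\theta$, $C_\pi$, $C_\phi$, $\mu_w$, $C_w$, $\|\bar w^0\|$, and the constants implicit in the parameter choices. In particular, they do not depend on $k,T,m,\epsilon,\delta$ or $W$. The notation $\tilde{\cO}$ also hides logarithms of $1/\epsilon$ and $1/\delta$.

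Set $L_w:=C_\phi^2/(1-\gamma)$ and $K:=C_\phi C_\pi/(1-\gamma)$. The simplex $\Lambda_i$ contains $\hat\lambda_i^k$, and on it $\|\nabla F_i\|_\infty\le C_F+2L_\lambda/(1-\gamma)$. Thus \eqref{eq:hats} gives, for every batch,
\begin{equation}\label{eq:sure}
0\preceq\hat A_k\preceq L_wI,\qquad\|\hat G_i^k\|\le K,\qquad\|\hat b_i^k\|=\cO(1).
\end{equation}
Likewise, \eqref{eq:pg}, \eqref{eq:normal} and the mean value theorem on $\Lambda_i$ give, respectively,
\begin{equation}\label{eq:bounded}
\|g^k\|=\cO(1),\qquad\|v^k\|=\cO(1),\qquad\sup f-\inf f=\cO(1).
\end{equation}

The next lemma is the only probabilistic step. It concerns the coefficients in \eqref{eq:affine}, and no critic iterate appears in it. See Appendix~\ref{apx:sampling}.

\begin{lemma}\label{lem:sampling}
There is $C_0=\cO(1)$ such that, for any $\delta_k\in(0,1)$, the event
\[
\Omega_k:\quad\max_i\big\{\|\hat A_k-A_k\|,\ \|\hat b_i^k-b_i^k\|,\ \|\hat G_i^k-G_i^k\|\big\}\le\sigma_k:=C_0\Big(\frac{\log(1/\delta_k)}{B_k}+\gamma^{H_k}\Big)^{1/2}
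\]
has probability at least $1-2\delta_k$.
\end{lemma}

We allow any critic step sizes satisfying
\begin{equation}\label{eq:beta}
0<\beta_{k+1}\le\beta_k\le1/L_w,\qquad(k+1)\beta_k\ \text{is nondecreasing},
\end{equation}
and use the actor step sizes of \cite{dsac}:
\begin{equation}\label{eq:alpha}
\alpha_k=\min\Big\{\frac{\mu_w\beta_{k+1}}{C_wK\max\{4\sqrt{3N},6\sqrt{10}\}},\ \frac1{4L_\theta}\Big\}.
\end{equation}
Since the agents share $\hat A_k$, their critics stay close whatever batches are drawn (Appendix~\ref{apx:consensus}).

\begin{lemma}\label{lem:consensus}
Under \eqref{eq:beta}, every run satisfies $\|w_i^{k+1}-\bar w^{k+1}\|=\cO(\rho^m\beta_k)$ and $\|\bar w^k\|=\cO(k+1)$ for all $i$ and $k$.
\end{lemma}

It remains to follow the average critic. The crude bound on $\|\bar w^k\|$ is used only at the index $k_0$ below. From that index on, $I-\beta_k\hat A_k$ is a contraction, and we obtain the following pathwise estimate (Appendix~\ref{apx:main}).

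\begin{lemma}\label{lem:main}
Assume \eqref{eq:beta} and \eqref{eq:alpha}, and let $k_0\ge1$. If $\Omega_k$ occurs and $\sigma_k\le\mu_w/2$ for every $k$ with $k_0\le k\le T$, then
\[
\sum_{k=1}^T\alpha_k\|g^k\|^2\le\cO(k_0^2)+\sum_{k=1}^T\alpha_k\Big(3W+\cO\big(\sigma_k^2+\rho^{2m}\beta_k^2\big)\Big).
\]
\end{lemma}

Substituting the two schedules gives the theorem (Appendix~\ref{apx:theorem}).

\begin{theorem}[{\cite[Theorem~4.14]{dsac}}]\label{thm:main}
Let Assumptions~\ref{as:utility}--\ref{as:critic} hold and let $\epsilon,\delta\in(0,1)$. Run Algorithm~\ref{alg:dsac} with $m=1$ and the actor step sizes \eqref{eq:alpha}.

\smallskip\noindent(i) Take $T=\Theta(\epsilon^{-3/2})$ and
\[
\beta_k\equiv\Theta(\sqrt\epsilon),\quad\delta_k\equiv\frac{\delta}{3N(T+1)},\quad
B_k\equiv\Big\lceil\frac{\log(1/\delta_k)}{\epsilon}\Big\rceil,\quad
H_k\equiv\Big\lceil\frac{\log(1/\epsilon)}{1-\gamma}\Big\rceil.
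\]
With probability at least $1-\delta$,
\[
\frac1T\sum_{k=1}^T\|\nabla f(\theta^k)\|^2\le3W+\cO(\epsilon).
\]
(ii) Take $\beta_k=\min\{(k+1)^{-1/3},1/L_w\}$ and
\[
\delta_k=\frac{2\delta}{N\pi^2(k+1)^2},\quad
B_k=\big\lceil(k+1)^{2/3}\log(1/\delta_k)\big\rceil,\quad
H_k=\Big\lceil\frac{\log(k+1)}{1-\gamma}\Big\rceil.
\]
With probability at least $1-\delta$, simultaneously for all $T\ge2$,
\[
\frac{\sum_{k=1}^T\alpha_k\|\nabla f(\theta^k)\|^2}{\sum_{k=1}^T\alpha_k}\le3W+\cO\Big(\frac{\log T}{T^{2/3}}\Big).
\]
Under either schedule, the bound $3W+\cO(\epsilon)$ is reached with $\tilde{\cO}(\epsilon^{-2.5})$ samples.
\end{theorem}

The statement in \cite{dsac} specifies $H_k$ only up to a constant factor. We have fixed that factor, and any larger one works as well. Lemma~\ref{lem:main} also yields the faster rate of \cite[Corollary~4.16]{dsac}.

\begin{corollary}[Several rounds of mixing]\label{cor:rounds}
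In Theorem~\ref{thm:main}(i), take instead $T=\lceil1/\epsilon\rceil$, $\beta_k\equiv1/L_w$ and $m=\lceil\log(1/\epsilon)/(1-\rho)\rceil$. The same bound holds, with $\tilde{\cO}(\epsilon^{-2})$ samples.
\end{corollary}

\section{Conclusions}

The guarantee for DSAC follows from the affine form \eqref{eq:affine}. Its coefficients concentrate regardless of the critic iterates, its common linear part keeps the agents together, and the actor's ascent pays for the motion of the optimal critic. The argument relies on linear features, as does the original theorem. It also relies on a shared batch and Monte Carlo targets, which make $\hat A_k$ common to all agents and positive semidefinite. Private batches or temporal-difference targets would need a different treatment of this step.

\appendix
\section*{Appendix}

\section{Further Context}\label{apx:context}

\noindent\textbf{General Utilities.} The closest work is \cite{dsac}. From its proof we keep the comparison of the average critic with a Lipschitz moving target, and the telescoping of the utility together with the squared critic error. Later papers treat intermittent communication \cite{intermittent} and local interactions with constraints \cite{ying}.

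\medskip\noindent\textbf{Single-Timescale Actor-Critic.} For fixed rewards and temporal-difference critics, sample complexities of order $\epsilon^{-2}$ are known through Lyapunov arguments \cite{alset}, also in the decentralized case \cite{luo}, and through a small-gain argument \cite{smallgain}. These three works project the critic onto a bounded set. DSAC has no projection and estimates its reward from the batch it trains on, so their results do not give Theorem~\ref{thm:main}. See \cite{hamza} for a recent single-agent analysis.

\medskip\noindent\textbf{Origin of the Tools.} Separating the network average from the disagreement is standard \cite{nedic}. A data matrix common to all agents appears in analyses of decentralized temporal-difference learning \cite{doan,chenzhou}. Measuring gradient noise only at the optimum is classical in stochastic approximation \cite{bach}. Keeping the squared step length in the smoothness inequality, to absorb a tracking error, is a device used in \cite{page,alset}. Our contribution is to show that, applied to the empirical recursion \eqref{eq:affine}, these tools remove the mutual dependence among the estimates in \cite{dsac}.

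\section{Proof of Lemma \ref{lem:lipschitz}}\label{apx:lipschitz}

\begin{proof}
Call a function of $\theta$ \emph{regular} if it is bounded and Lipschitz. Sums and products of regular functions are regular. So is the inverse of a regular matrix function, on any set where that inverse is bounded, because $U^{-1}-V^{-1}=U^{-1}(V-U)V^{-1}$.

The policy is regular, since $\nabla\pi_\theta=\pi_\theta\nabla\log\pi_\theta$ is bounded. Hence so are the vector $\xi_\theta(z):=\xi(s)\pi_\theta(a|s)$, the stochastic matrix $P_\theta(z,z'):=\cP(s'|s,a)\pi_\theta(a'|s')$, and the bounded inverse $R_\theta:=(I-\gamma P_\theta)^{-1}=\sum_t\gamma^tP_\theta^t$. In turn $\lambda^\theta=R_\theta^\top\xi_\theta$, $r_i^\theta$ (by Assumption~\ref{as:utility}), $Q_i^\theta=R_\theta r_i^\theta$, $A^\theta$ and $b_i^\theta$ are regular. By \eqref{eq:normal}, $w^*$ is regular on $\{\theta:A^\theta\succeq\mu_wI\}$, which contains every iterate.
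\end{proof}

\section{Proof of Lemma \ref{lem:sampling}}\label{apx:sampling}

We use the vector Hoeffding inequality \cite[Theorem~3.5]{pinelis}: if $Y_1,\dots,Y_B$ are independent, centered random vectors in a Euclidean space and $\|Y_j\|\le c$, then for $\delta\in(0,1)$,
\[
\PP\bigg(\Big\|\frac1B\sum_jY_j\Big\|>c\sqrt{\frac{2\log(1/\delta)}{B}}\bigg)\le2\delta.
\]

\begin{proof}
Condition on the earlier batches, so that $\theta=\theta^k$ is fixed. Using the \emph{true} shadow rewards, form the single vector
\[
x_t:=\Big(\phi_t\phi_t^\top,\ \ \psi_i^\theta(z^t)\phi_t^\top,\ \ \be(z^t_{(i)}),\ \ r_i^\theta(z^t)\Phi_t\Big)_{i=1}^N,
\]
with the Frobenius norm on matrix blocks. It depends only on $z^0,\dots,z^t$, and $\|x_t\|=\cO(t+1)$. Moreover,
\[
x:=\EE_\theta\sum_{t\ge0}\gamma^tx_t=\big(A_k,\ G_i^k,\ \lambda_i^\theta,\ b_i^k\big)_{i=1}^N.
\]
For the last block, exchange the sums as in \eqref{eq:hats} and use the Markov property.

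Now $\Sk[x_t]$ is an average of $B_k$ independent vectors of norm $\cO(1)$. Its expectation differs from $x$ by at most $\cO(\sum_{t>H_k}(t+1)\gamma^t)=\cO(\gamma^{H_k/2})$. So, with probability at least $1-2\delta_k$,
\[
\|\Sk[x_t]-x\|=\cO\Big(\sqrt{\log(1/\delta_k)/B_k}+\gamma^{H_k/2}\Big).
\]
This bounds the errors of $\hat A_k$, $\hat G_i^k$, $\hat\lambda_i^k$ and $\Sk[r_i^\theta(z^t)\Phi_t]$. Finally, for every batch,
\[
\big\|\hat b_i^k-\Sk[r_i^\theta(z^t)\Phi_t]\big\|\le\frac{C_\phi}{(1-\gamma)^2}\|\hat r_i^k-r_i^\theta\|_\infty\le\frac{C_\phi L_\lambda}{(1-\gamma)^2}\|\hat\lambda_i^k-\lambda_i^\theta\|.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:consensus}}\label{apx:consensus}

\begin{proof}
By \eqref{eq:sure} and \eqref{eq:beta}, $\|I-\beta_k\hat A_k\|\le1$. Averaging the columns of \eqref{eq:affine} gives $\|\bar w^{k+1}\|\le\|\bar w^k\|+\cO(1)$, which proves the second claim.

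The projection $\Pi:=I-\frac1N\one\one^\top$ commutes with $M$, and $\|M^m\Pi\|\le\rho^m$. Multiplying \eqref{eq:affine} on the right by $\Pi=\Pi^2$ therefore gives
\[
\|X^{k+1}\Pi\|_F\le\rho^m\big(\|X^k\Pi\|_F+\cO(\beta_k)\big).
\]
We have $X^0\Pi=0$, and $\beta_{k-j}\le\frac{k+1}{k-j+1}\beta_k\le(j+1)\beta_k$ for $0\le j\le k$. Hence
\[
\|X^{k+1}\Pi\|_F=\cO\Big(\rho^m\beta_k\sum_{j\ge0}(j+1)\rho^j\Big)=\cO(\rho^m\beta_k).
\]
The columns of $X^{k+1}\Pi$ are the vectors $w_i^{k+1}-\bar w^{k+1}$.
\end{proof}

\section{Proof of Lemma \ref{lem:main}}\label{apx:main}

\begin{proof}
By \eqref{eq:bounded}, the terms with $k<k_0$ contribute $\cO(k_0)$. We may thus assume $k_0\le T$ and consider $k_0\le k\le T$. Put
\[
e_k:=\sqrt NK\|\bar w^k-v^k\|,\qquad\kappa:=3\sqrt NKC_w.
\]
The rule \eqref{eq:alpha} gives $\kappa\alpha_k\le\mu_w\beta_k/2$, which is less than $1$ because $\mu_w\le\|A_k\|\le L_w$. It also gives $\beta_k=\cO(\alpha_k)$, because $\beta_k\le\min\{2\beta_{k+1},1/L_w\}$.

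\medskip\noindent\textbf{1. The critic.} Average the columns of \eqref{eq:affine} and use \eqref{eq:normal}:
\[
\bar w^{k+1}-v^k=(I-\beta_k\hat A_k)(\bar w^k-v^k)+\beta_k\Big[\frac1N\sum_i(\hat b_i^k-b_i^k)-(\hat A_k-A_k)v^k\Big].
\]
On $\Omega_k$ the bracket has norm $\cO(\sigma_k)$, since $\|v^k\|=\cO(1)$. Also $\frac{\mu_w}2I\preceq\hat A_k\preceq L_wI$, so $\|I-\beta_k\hat A_k\|\le1-\mu_w\beta_k/2\le1-\kappa\alpha_k$. Thus
\begin{equation}\label{eq:contract}
\sqrt NK\|\bar w^{k+1}-v^k\|\le(1-\kappa\alpha_k)e_k+\cO(\alpha_k\sigma_k).
\end{equation}
The target then moves by $\|v^{k+1}-v^k\|\le C_w\alpha_k\|d^k\|$, so
\[
e_{k+1}\le(1-\kappa\alpha_k)\,e_k+\kappa\alpha_k\big(\tfrac13\|d^k\|+\cO(\sigma_k)\big).
\]
The right side is a convex combination. By convexity of the square and $(a+b)^2\le2a^2+2b^2$, we get $e_{k+1}^2\le(1-\kappa\alpha_k)e_k^2+\kappa\alpha_k\big(\frac29\|d^k\|^2+\cO(\sigma_k^2)\big)$. Rearranging,
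\begin{equation}\label{eq:critic}
3\alpha_ke_k^2\le\frac3\kappa\big(e_k^2-e_{k+1}^2\big)+\frac23\alpha_k\|d^k\|^2+\cO(\alpha_k\sigma_k^2).
\end{equation}

\noindent\textbf{2. The actor.} By \eqref{eq:affine},
\[
d_i^k-g_i^k=\hat G_i^k(\bar w^{k+1}-v^k)+(G_i^kv^k-g_i^k)+(\hat G_i^k-G_i^k)v^k+\hat G_i^k(w_i^{k+1}-\bar w^{k+1}).
\]
Stack these vectors over $i$ and recall that $\|\hat G_i^k\|\le K$. The four terms are bounded by \eqref{eq:contract}, Assumption~\ref{as:critic}, the event $\Omega_k$ and Lemma~\ref{lem:consensus}, in that order. This gives
\[
\|d^k-g^k\|\le e_k+\sqrt W+\cO(\sigma_k+\rho^m\beta_k).
\]
Smoothness of $f$ and $L_\theta\alpha_k\le\frac14$ give
\[
2\big(f(\theta^{k+1})-f(\theta^k)\big)\ge\alpha_k\Big(2\langle g^k,d^k\rangle-\tfrac14\|d^k\|^2\Big)=\alpha_k\Big(\|g^k\|^2+\tfrac34\|d^k\|^2-\|d^k-g^k\|^2\Big).
\]
Combining the last two displays with $(a+b+c)^2\le3(a^2+b^2+c^2)$,
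\begin{equation}\label{eq:actor}
\alpha_k\|g^k\|^2+\frac34\alpha_k\|d^k\|^2\le2\big(f(\theta^{k+1})-f(\theta^k)\big)+3\alpha_ke_k^2+\alpha_k\Big(3W+\cO\big(\sigma_k^2+\rho^{2m}\beta_k^2\big)\Big).
\end{equation}

\noindent\textbf{3. Summation.} Insert \eqref{eq:critic} into \eqref{eq:actor}. Since $\frac23\le\frac34$, the terms in $\|d^k\|^2$ can be dropped. Sum over $k_0\le k\le T$. The differences telescope to at most
\[
2(\sup f-\inf f)+\frac3\kappa e_{k_0}^2,
\]
which is $\cO(k_0^2)$ by \eqref{eq:bounded} and Lemma~\ref{lem:consensus}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{apx:theorem}

\begin{proof}
Under both schedules $\sum_k\delta_k=\delta/(3N)$, where $k$ ranges over $0\le k\le T$ in (i) and over $k\ge0$ in (ii). By Lemma~\ref{lem:sampling}, all the corresponding events $\Omega_k$ occur with probability at least $1-\delta$. We work on their intersection, and use $\gamma^H\le e^{-(1-\gamma)H}$.

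(i) Here $\sigma_k^2\le2C_0^2\epsilon$. If $\sigma_k>\mu_w/2$ or $\beta_k>1/L_w$, then $\epsilon$ is bounded below by a constant, and the claim follows from $\|g^k\|=\cO(1)$. Otherwise Lemma~\ref{lem:main} applies with $k_0=1$. Writing $\alpha,\beta$ for the constant step sizes, we obtain
\begin{equation}\label{eq:constant}
\frac1T\sum_{k=1}^T\|g^k\|^2\le3W+\cO\Big(\frac1{\alpha T}+\epsilon+\rho^{2m}\beta^2\Big).
\end{equation}
Both step sizes are $\Theta(\sqrt\epsilon)$, so the right side is $3W+\cO(\epsilon)$. The number of samples is $\sum_{k\le T}B_k(H_k+1)=\tilde{\cO}(T/\epsilon)=\tilde{\cO}(\epsilon^{-2.5})$.

(ii) Here \eqref{eq:beta} holds, both step sizes are $\Theta((k+1)^{-1/3})$, and $\sigma_k^2\le2C_0^2(k+1)^{-2/3}$. Thus $\sigma_k\le\mu_w/2$ from some $k_0=\cO(1)$ on. For every $T\ge2$, Lemma~\ref{lem:main} gives
\[
\sum_{k=1}^T\alpha_k\|g^k\|^2\le3W\sum_{k=1}^T\alpha_k+\cO\Big(1+\sum_{k=1}^T\frac1{k+1}\Big).
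\]
Dividing by $\sum_{k=1}^T\alpha_k=\Theta(T^{2/3})$ proves the bound. Some $T=\tilde{\cO}(\epsilon^{-3/2})$ satisfies $T^{-2/3}\log T\le\epsilon$, and the number of samples is then $\sum_{k\le T}B_k(H_k+1)=\tilde{\cO}(T^{5/3})=\tilde{\cO}(\epsilon^{-2.5})$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rounds}}

\begin{proof}
The argument leading to \eqref{eq:constant} is unchanged. Now $\alpha$ and $\beta$ do not depend on $\epsilon$, while $1/T\le\epsilon$ and $\rho^m\le e^{-(1-\rho)m}\le\epsilon$. The right side of \eqref{eq:constant} is again $3W+\cO(\epsilon)$, and the number of samples is $\tilde{\cO}(T/\epsilon)=\tilde{\cO}(\epsilon^{-2})$.
\end{proof}

\end{document}
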